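# Likelihood- and Entropy-Robust Bellman Steps from Few Nominal Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Keywords:** dynamic programming: Markov, finite state; robustness; structured matrices; oracle complexity.

## Abstract

Algorithms for Markov decision problems with likelihood or entropy uncertainty work through the nominal transition matrices entry by entry. The classical Bellman recursion only multiplies these matrices by a vector, which is far cheaper for Kronecker, Toeplitz or low-rank models. We show that the robust recursion inherits such savings. In the likelihood model with independent rows, one robust step can be computed to accuracy $\epsilon$ from $O(\log^2(1/\epsilon))$ nominal products and polylogarithmic work per row. The same holds in the entropy model when the nonzero nominal probabilities are at least a fixed power of $\epsilon$. Both bounds extend, with $\epsilon/m$ in place of $\epsilon$, to an uncertainty budget shared by the $m$ actions of a state. For algorithms that access the matrices only through products, the order $\log^2(1/\epsilon)$ is optimal, even with adaptivity and randomization. Interval and constrained ellipsoidal models need $\Omega(\epsilon^{-1/2})$ and $\Omega(\epsilon^{-1/3})$ products, respectively.

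## 1 Introduction

A robust Markov decision process (MDP) guards against estimation errors by letting an opponent choose the transition probabilities from an uncertainty set. El Ghaoui and Nilim (2002) reduce one step of the resulting recursion to one support function for each row of each transition matrix. For likelihood and entropy sets they evaluate this function by bisection. With $n$ states and $m$ actions, a step over all states takes $O(n^2m\log(1/\epsilon))$ operations, and they conclude that robustness is almost free.

This conclusion compares the robust step with a nominal step that visits every entry of the matrices. Large models often allow a much faster nominal step. Independent components give Kronecker products, additive noise gives convolutions, and a few latent factors give low rank. The nominal step then takes time nearly linear in $nm$, and a row-by-row robust step can be slower by a factor of almost $n$. This paper reduces that factor to a polylogarithmic one.

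The robust recursion was developed by Nilim and El Ghaoui (2005) and Iyengar (2005), and for uncertainty coupled across actions by Wiesemann et al. (2013). The fastest algorithms we know for coupled likelihood and entropy sets are those of Ho et al. (2022, 2026). They take $O(n^2m\log m)$ operations per step, up to logarithmic factors in the accuracy and the data. Like the first-order method of Grand-Clément and Kroer (2021), they handle each row explicitly. Recent polynomial and strongly polynomial algorithms for discounted problems (Zhong and Ye, 2026; Suilen and Pérez, 2026) call the robust step as a subroutine.

Some simplified models are known to need only one or two nominal products. This is so for norm balls and ellipsoids once the sign constraints on probabilities are dropped (El Ghaoui and Nilim, 2002, section 5.2; Derman et al., 2021; Kumar et al., 2023). It is also so when the entropy constraint is replaced by a penalty with a fixed weight (Osogami, 2012). With a true constraint, each row has its own optimal multiplier, and thus appears to need its own product.

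We serve all rows at once by multiplying the nominal matrices with the vectors $\exp(sv)$, where $v$ is the value function and $s$ runs over a short geometric grid. We also prove that no choice of vectors gives a better order in $\epsilon$. To our knowledge, both results are new. Our lower bounds for intervals and constrained ellipsoids give a computational reason for El Ghaoui and Nilim's preference for likelihood and entropy models.

The tools are classical. Exponential sums obtained by quadrature are studied by Braess and Hackbusch (2005) and Beylkin and Monzón (2010). A grid of entropy multipliers, of size polynomial in $1/\epsilon$, is used by Hau et al. (2023) for a static risk objective. Our lower bounds are in the matrix–vector query model (Sun et al., 2019). They use the geometric nodes of Newman (1964) and a Gaussian argument of the kind used by Heinrich (1992).

Section 2 states the results. Sections 3 and 4 treat likelihood and entropy models, and section 5 describes intervals and ellipsoids. Section 6 summarizes the algorithm, and section 7 applies it to aircraft routing. The remaining proofs are in the appendices.

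### Notation

Exponentials of vectors are componentwise, logarithms are natural, and $y_+=\max(y,0)$. Arithmetic operations, comparisons, $\exp$ and $\log$ on real numbers have unit cost.

## 2 Problem Setup

### 2.1 The robust Bellman recursion

Each action $a$ has a nominal $n\times n$ transition matrix $F^a$, with rows $f_i^a$. The cost $c(i,a)$ depends on the current state and action, and may change from stage to stage. The robust recursion is $V_t=\mathcal BV_{t+1}$, where
$$(\mathcal Bv)(i)=\max_{(p^a)_a\in\mathcal P_i}\ \min_a\ \big(c(i,a)+v^Tp^a\big).\tag{1}$$
It solves the game in which the opponent chooses afresh at each stage and state.

Let $D(p,f)$ be a divergence, convex in the probability vector $p$, and let $\beta_i^a>0$ be given radii. We consider two forms of $\mathcal P_i$:
$$\text{independent: }\ D(p^a,f_i^a)\le\beta_i^a\ \text{ for all }a,\qquad\quad\text{coupled: }\ \sum_a\frac{D(p^a,f_i^a)}{\beta_i^a}\le1 .$$
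In the independent form, Theorem 1 of El Ghaoui and Nilim (2002) exchanges the maximum and the minimum. This reduces (1) to one *inner problem* for each row $f$:
$$\phi(\beta)=\max\{v^Tp\ :\ p\ge0,\ \mathbf 1^Tp=1,\ D(p,f)\le\beta\}.\tag{2}$$

That theorem is stated for all convex sets, but the exchange can fail when actions are coupled. With zero costs, $v=(0,1)$, $p^1=(\theta,1-\theta)$ and $p^2=(1-\theta,\theta)$ for $\theta\in[0,1]$, the two orders give $1/2$ and $1$. The controller must then randomize (Wiesemann et al., 2013). In the coupled form we therefore compute (1) itself.

After a translation and a scaling, we may assume $v\in[0,1]^n$. An *$\epsilon$-accurate step* returns, for every state $i$:

- a number within $\epsilon$ of $(\mathcal Bv)(i)$;
- a distribution $\pi$ on actions with $\max_{\mathcal P_i}\sum_a\pi_a(c(i,a)+v^Tp^a)\le(\mathcal Bv)(i)+\epsilon$.

### 2.2 Main result

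A *nominal product* is one evaluation of $y\mapsto(F^ay)_a$. A classical Bellman step consists of one nominal product and $O(nm)$ further operations. We access the matrices only through nominal products.

The likelihood and entropy models are defined in sections 3.1 and 4.1. For the entropy model, and for the likelihood model with restricted support, we assume that a number $L\ge1$ is known such that all nonzero nominal probabilities are at least $e^{-L}$.

**Theorem 1** *Let $0<\epsilon\le1/10$. Put $\ell=\log(1/\epsilon)$ in the independent form and $\ell=\log(m/\epsilon)$ in the coupled form, and let*
$$K=\ell^2\quad\text{(likelihood model)},\qquad K=(L+\ell)(\ell+\log L)\quad\text{(entropy model)}.$$
*For arbitrary costs and radii, a deterministic algorithm performs an $\epsilon$-accurate step with $O(K)$ nominal products. Its other work is $O(nmK^2)$ in the independent form and $O(nmK^4)$ in the coupled form.*

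*The products are taken with vectors $\exp(sv)$, for scalars $s$ that depend only on $\epsilon$, $m$ and $L$. Each returned entry may have relative error $e^{-C\ell}$ in the likelihood model and $e^{-C(L+\ell)}$ in the entropy model, where $C$ is an absolute constant.*

The theorem is proved in Appendix A. For horizon $T$ and costs in $[0,1]$, it follows that $T$ steps of accuracy $\epsilon/(3T(T+3))$ give the value within $\epsilon$ and an $\epsilon$-optimal policy.

The tolerance to relative error suits floating-point routines that only add and multiply nonnegative numbers. The entries of $\exp(sv)$ can be very large, but their exponents need only $O(\ell+\log L)$ bits.

The second theorem, proved in Appendix C, bounds the number of products from below.

**Theorem 2** *Consider problems with one action, zero costs, and the same fixed radius in every row. For all small $\epsilon$ there are $n=O(\epsilon^{-2})$ and $v\in[0,1]^n$ with the following property. Suppose that an algorithm, possibly adaptive and randomized, accesses $F$ only through exact nominal products. Suppose also that it computes $\mathcal Bv$ within $\epsilon$ in every coordinate, with probability at least $1/2$, for every real transition matrix $F$ with entries at least $\epsilon^3$. Then its worst-case number of products is*

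1. *$\Omega(\log^2(1/\epsilon))$ in the likelihood and entropy models;*
2. *$\Omega(\epsilon^{-1/2})$ in the interval model of section 5.1;*
3. *$\Omega(\epsilon^{-1/3})$ in the constrained ellipsoidal model of section 5.2.*

*The constants depend only on the radius.*

Thus the optimal number of products in the independent form is $\Theta(\log^2(1/\epsilon))$ for the likelihood model, and also for the entropy model with $L=3\log(1/\epsilon)$.

### 2.3 Two subroutines

The product with $\exp(sv)$ returns, for every row $f$ at once, the number
$$M(s)=\sum_jf(j)e^{sv(j)}.$$
The first subroutine estimates $v_f=\max\{v(j):f(j)>0\}$. We have $sv_f-L\le\log M(s)\le sv_f$. Given $\zeta>0$, take $s=(L+2)/\zeta$. If $\hat M(s)$ has relative error at most $1/2$, then
$$z=\frac{\log\hat M(s)+L+1}{s}\quad\text{satisfies}\quad v_f\le z\le v_f+\zeta.\tag{3}$$

The second is the standard trisection search, run with inexact values. The proof is in Appendix B.

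**Lemma 1** *Let $h$ be continuous and convex on a compact interval, with $\max h-\min h\le B$. Suppose that $h$ can be evaluated within $\delta$. Then $O(\log(2+B/\delta))$ evaluations give a point $\hat x$ and a number $\hat h$ with $|\hat h-h(\hat x)|\le\delta$ and $\hat h\le\min h+4\delta$.*

## 3 Likelihood Models

### 3.1 Model description

Here $D(p,f)=\sum_jf(j)\log(f(j)/p(j))$, so $\beta$ is the permitted loss of log-likelihood. We allow zeros in $f$, and treat two versions. In the *unrestricted* version, $p$ may charge every state. In the version with *restricted support*, $p(j)=0$ whenever $f(j)=0$. For $f>0$, both are the model of El Ghaoui and Nilim (2002).

Let $v^+$ be the largest value of $v$ on the states that $p$ may charge. We need a number $z\in[v^+,v^+ +\epsilon]$. In the unrestricted version we take $z=\max_jv(j)$. With restricted support we use (3), at the price of one product.

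### 3.2 The dual problem

For $\mu>v^+$, let $G(\mu)=\prod_{j:f(j)>0}(\mu-v(j))^{f(j)}$. Then
$$\phi(\beta)=\inf_{\mu>v^+}h(\mu),\qquad h(\mu)=\mu-e^{-\beta}G(\mu).\tag{4}$$
This form of the dual is known (see Van Parys et al., 2021). To derive it, attach multipliers $\mu$ to $\mathbf 1^Tp=1$ and $\lambda>0$ to the divergence constraint. The Lagrangian is unbounded if $\mu<v^+$. If $\mu>v^+$, it is maximized by $p(j)=\lambda f(j)/(\mu-v(j))$, with value $\mu+\lambda(\beta-1+\log\lambda-\log G(\mu))$. The best $\lambda$ is $e^{-\beta}G(\mu)$. Slater's condition gives (4) for $\beta>0$. For $\beta=0$, both sides equal $\bar v=f^Tv$.

A geometric mean is concave, so $h$ is convex. Restricting $\mu$ to
$$I=[z+\epsilon,\ \mu_1],\qquad\mu_1=1+1/\epsilon,$$
raises the infimum by at most $2\epsilon$, as we now check.

Since $G$ is increasing, $h(z+\epsilon)\le h(\mu)+2\epsilon$ for $v^+<\mu\le z+\epsilon$. At the other end, the numbers $\mu_1-v(j)$ are at least $1/\epsilon$ and have variance at most $1/4$ under $f$. Taylor's formula for the logarithm gives
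$$G(\mu_1)\ge(\mu_1-\bar v)e^{-\epsilon^2/8}\ge\mu_1-\bar v-\epsilon .$$
For $\mu\ge\mu_1$, the inequality $G(\mu)\le\mu-\bar v$ then yields
$$h(\mu)\ge\mu-e^{-\beta}(\mu-\bar v)\ge\mu_1-e^{-\beta}(\mu_1-\bar v)\ge h(\mu_1)-\epsilon .$$

### 3.3 An algorithm based on exponential sums

The multiplier $\mu$ differs from row to row. The next lemma, proved in Appendix B, lets us separate it from $v(j)$ in $\log(\mu-v(j))$.

**Lemma 2** *Let $\epsilon\le1/10$, $\tau=1/(4\log(1/\epsilon))$, $R=\lceil\tau^{-2}\rceil$ and $s_r=e^{r\tau}$. For all $y\in[\epsilon,2/\epsilon]$,*
$$\Big|\log y-\tau\sum_{|r|\le R}\big(e^{-s_r}-e^{-s_ry}\big)\Big|\le4\epsilon^3 .$$

For $\mu\in I$ and $f(j)>0$, the lemma applies to $y=\mu-v(j)$. Averaging under $f$ shows that $\log G(\mu)$ is within $4\epsilon^3$ of
$$\tau\sum_{|r|\le R}\big(e^{-s_r}-e^{-s_r\mu}M(s_r)\big).\tag{5}$$
We have $e^{-s_r\mu}M(s_r)\le1$ and $\tau(2R+1)\le\epsilon^{-2}$. Relative errors of $\epsilon^5$ in the $M(s_r)$ therefore change (5) by at most $\epsilon^3$.

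Since $G\le2/\epsilon$ on $I$, we can evaluate $h$ within $(2/\epsilon)(e^{5\epsilon^3}-1)\le2\epsilon$, in $O(R)$ operations. Also $0\le h\le2/\epsilon$ on $I$. Lemma 1 with $\delta=2\epsilon$ gives the following result.

**Proposition 1** *Let $\epsilon\le1/10$. After $O(\log^2(1/\epsilon))$ nominal products with relative error at most $\epsilon^5$, the likelihood value $\phi(\beta)$ can be computed within $10\epsilon$, for any row and any $\beta\ge0$, in $O(\log^3(1/\epsilon))$ operations.*

## 4 Entropy Models

### 4.1 Model description

Here $D(p,f)=\sum_jp(j)\log(p(j)/f(j))$, so $p$ vanishes wherever $f$ does. Every such $p$ has $D(p,f)\le L$. We may thus replace $\beta$ by $\min(\beta,L)$.

### 4.2 The dual problem

Equation (13) of El Ghaoui and Nilim (2002), applied on the support of $f$, gives
$$\phi(\beta)=\inf_{\lambda>0}h(\lambda),\qquad h(\lambda)=\lambda\beta+\lambda\log M(1/\lambda),\tag{6}$$
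with $h$ convex. For $\beta=0$, both sides again equal $\bar v=f^Tv$.

Restricting $\lambda$ to $[\epsilon/L,1/\epsilon]$ raises the infimum by at most $2\epsilon$. For $\lambda\le\epsilon/L$ we have $h(\lambda)\ge v_f-\epsilon$, while $h(\epsilon/L)\le v_f+\epsilon$. For $\lambda\ge1/\epsilon$, Jensen's inequality and Hoeffding's lemma give
$$h(\lambda)\ge\beta/\epsilon+\bar v\ge h(1/\epsilon)-\epsilon/8 .$$
On the restricted interval, $0\le h\le1+L/\epsilon$.

### 4.3 An algorithm based on interpolation

Compute $z$ from (3) with $\zeta=\epsilon/L$, and put
$$Z(s)=e^{-sz}M(s)=\sum_{j:f(j)>0}f(j)e^{-s(z-v(j))}.$$
Then $h(\lambda)=z+\lambda\beta+\lambda\log Z(1/\lambda)$. We have $Z(s)\le1$ for all $s\ge0$, and $Z(s)\ge e^{-L-1}$ for $s\le L/\epsilon$. The following lemma is proved in Appendix B.

**Lemma 3** *Let $Z$ be a convex combination of functions $s\mapsto e^{-sy}$ with $y\ge0$. Let $N\ge2$ and $s_r=e^{r/(10N)}$. Suppose that $Z(s_r),\dots,Z(s_{r+N-1})$ are known within $e^{-5N}$. The polynomial of degree less than $N$ through these data is within $2\cdot8^{-N}$ of $Z$ on $[s_r,s_{r+1}]$.*

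Take $N=\lceil L+\log(1/\epsilon)\rceil+1$. Covering $[\epsilon,L/\epsilon]$ takes $O(N\log(L/\epsilon))$ nodes. On this range, the relative error in $Z$ is at most $2\cdot8^{-N}e^{L+1}\le\epsilon^2$. Since $\lambda\le1/\epsilon$, we can evaluate $h$ within $2\epsilon$, in $O(N^2)$ operations. Lemma 1 applies as before.

**Proposition 2** *Let $\epsilon\le1/10$. After $O(N\log(L/\epsilon))$ nominal products with relative error at most $e^{-5N}$, the entropy value $\phi(\beta)$ can be computed within $10\epsilon$, for any row and any $\beta\ge0$, in $O(N^2\log(L/\epsilon))$ operations.*

## 5 Other Specific Models

### 5.1 Interval matrix model

We take the bounds $(1-\kappa)f\le p\le(1+\kappa)f$, with radius $\kappa\in(0,1]$. Products with the lower and upper matrices are then multiples of nominal products. For $\kappa=1$, linear programming duality gives
$$\phi=\min_\mu h(\mu),\qquad h(\mu)=\mu+2\sum_jf(j)(v(j)-\mu)_+ .\tag{7}$$
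For general $\kappa$, the value is $(1-\kappa)f^Tv+\kappa\phi$, with $\phi$ as in (7).

### 5.2 Ellipsoidal models

The constrained ellipsoidal model with radius $\kappa>0$ consists of the probability vectors with $\sum_j(p(j)-f(j))^2/f(j)\le\kappa^2$. On the simplex, this constraint reads $\sum_jp(j)^2/f(j)\le1+\kappa^2$. Dualizing $\mathbf 1^Tp=1$ and applying the Cauchy–Schwarz inequality gives the known formula (see Duchi and Namkoong, 2021)
$$\phi=\min_\mu h(\mu),\qquad h(\mu)=\mu+\Big((1+\kappa^2)\sum_jf(j)(v(j)-\mu)_+^2\Big)^{1/2}.\tag{8}$$

In (7) and (8), the function averaged under $f$ has a breakpoint at $\mu$, and different rows can place it anywhere among the values of $v$. This is the source of the polynomial lower bounds in Theorem 2.

## 6 Robust Algorithm Summary

For likelihood or entropy uncertainty, start from the terminal cost $V_T$. For $t=T-1,\dots,0$:

1. Rescale $V_{t+1}$ to a vector $v\in[0,1]^n$, and scale the costs accordingly.
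2. Form the nominal products with $\exp(s_rv)$ on the grid of section 3.3 or 4.3. Form the product in (3) if it is needed.
3. For each state, solve the inner problems by trisection, evaluating $h$ by (5) or by interpolation. In the independent form, choose the best action. In the coupled form, run the search of Appendix A.
4. Undo the scaling to obtain $V_t$.

Only step 2 uses the transition matrices.

## 7 Example: Aircraft Routing with Many Storms

In the routing problem of El Ghaoui and Nilim (2002), the state consists of one of $n_0$ positions and the status of $k$ storms, so $n=n_02^k$. The position and the action determine the next position. Suppose that the storms are nominally independent, each with a $2\times2$ transition matrix whose entries are at least $1/10$. We place an uncertainty set around each joint row, with support restricted to the intended next position. The opponent is thus allowed to correlate the storms.

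The matrices have $n_0m4^k$ nonzero entries, and a row-by-row method reads all of them at every stage. The weather matrix is a Kronecker product, however. Applying its factors one at a time gives a nominal product in $O(n(k+m))$ operations, without subtractions. By Proposition 1, a likelihood step in the independent form takes
$$O\Big(n_02^k\big(k\log^2(1/\epsilon)+m\log^3(1/\epsilon)\big)\Big)$$
operations. With $L=k\log10$, Theorem 1 bounds the entropy and coupled steps by $n_0m2^k$ times a polynomial in $k$ and $\log(m/\epsilon)$. In each case the exponential factor falls from $4^k$ to $2^k$.

Similarly, a nominal product costs $O(nm\log n)$ for Toeplitz matrices and $O(nmr)$ for matrices given by rank-$r$ factors. In Theorem 1 these costs take the place of $n^2m$.

## 8 Concluding remarks

For likelihood and entropy uncertainty, a fast nominal product gives a fast robust step, with the overhead stated in Theorem 1. No such general transfer with polylogarithmic overhead is possible for intervals or constrained ellipsoids.

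For unstructured matrices stored entry by entry, the row-by-row methods remain preferable. We have not optimized the constants. Theorem 2 concerns one step and access through products, so it does not rule out algorithms that exploit a particular structure in other ways. We have not determined the optimal dependence on $L$ in the entropy model, or on $m$ in the coupled form.

## A Proof of Theorem 1

**Independent form.** Apply Proposition 1 or 2 with $\epsilon/20$ in place of $\epsilon$. This gives every action value within $\epsilon/2$. Return the smallest estimate at each state, and its action.

**Coupled form.** Following Ho et al. (2022), we bisect on the value and separate the actions. Fix a state $i$ and put $c_0=\min_ac(i,a)$. The value $z^*=(\mathcal Bv)(i)$ lies in $[c_0,c_0+1]$, so we may discard actions with $c(i,a)>c_0+2$.

Let $\phi_a$ be the function (2) for the row $f_i^a$, and put
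$$g_a(x)=c(i,a)+\phi_a(x\beta_i^a),\qquad x\in[0,1].$$
Each $g_a$ is continuous, concave and nondecreasing, and $g_a(1)-g_a(0)\le1$. Call $(x_a)\ge0$ *feasible* if $\sum_ax_a\le1$. Then $z^*$ is the maximum of $\min_ag_a(x_a)$ over feasible $x$. The worst-case cost of $\pi$ is the maximum of $\sum_a\pi_ag_a(x_a)$ over feasible $x$, and is at least $z^*$.

For $z\in[c_0,c_0+2]$ and $0\le\alpha\le A=4/\epsilon$, define the concave function
$$\rho_a(\alpha)=\min_{x\in[0,1]}\big(x+\alpha(z-g_a(x))\big).$$

*(a) If $\sum_a\rho_a(\alpha_a)>1$, then $\pi_a=\alpha_a/\sum_b\alpha_b$ has worst-case cost less than $z$.* Indeed, every feasible $x$ satisfies $\sum_a\alpha_a(z-g_a(x_a))>1-\sum_ax_a\ge0$. This also shows that $\alpha\ne0$.

*(b) If $z\ge z^*+\epsilon$, then $\sum_a\max\rho_a\ge1+\epsilon/2$.* By the minimax theorem,
$$\sum_a\max\rho_a=\min_{0\le x_a\le1}\ \sum_a\big(x_a+A(z-g_a(x_a))_+\big).$$
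Only points with $\sum_ax_a\le1+\epsilon/2$ need checking. For such a point, $x/(1+\epsilon/2)$ is feasible, and by concavity this scaling lowers each $g_a$ by at most $\epsilon/2$. Hence $g_a(x_a)\le z^*+\epsilon/2$ for some $a$. The corresponding term is at least $A\epsilon/2=2$.

Use Proposition 1 or 2 to evaluate the $g_a$ within $\epsilon'=\epsilon^2/(512m)$. The products do not depend on the radius, so the same $O(K)$ products serve all evaluations. Lemma 1 evaluates $\rho_a$ within $4A\epsilon'$. A second application, to $-\rho_a$, gives $\alpha_a$ and $\hat\rho_a$ with
$$|\hat\rho_a-\rho_a(\alpha_a)|\le4A\epsilon',\qquad\hat\rho_a\ge\max\rho_a-16A\epsilon'.$$
Both searches concern functions that vary by $O(A)$, so each makes $O(\ell)$ evaluations.

Accept $z$ if $\sum_a\hat\rho_a>1+\epsilon/4$. Note that $16mA\epsilon'=\epsilon/8$. By (a), an accepted $z$ comes with a distribution of worst-case cost less than $z$, and so $z>z^*$. By (b), every $z\ge z^*+\epsilon$ is accepted.

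Bisection on $[c_0,c_0+2]$ therefore finds an accepted $z\le z^*+2\epsilon$ in $O(\ell)$ tests. Halving $\epsilon$ gives an $\epsilon$-accurate step. Each row needs $O(\ell^3)$ inner problems, each costing $O(K^2)$, for a total of $O(nmK^4)$. ∎

**The full horizon.** Let each step have absolute error $\delta=\epsilon/(3T)$. The operator $\mathcal B$ is monotone and commutes with adding constants, so the computed values satisfy $\|\hat V_t-V_t\|_\infty\le(T-t)\delta$. In particular they lie in $[-1,T+2]$, and accuracy $\delta/(T+3)$ suffices after scaling. The worst-case operator of the rule chosen at stage $t$ maps $\hat V_{t+1}$ to at most $\hat V_t+2\delta$. By induction, the policy costs at most $\hat V_0+2T\delta\le V_0+\epsilon$.

## B Proofs of the approximation lemmas

**Proof of Lemma 1.** Evaluate $h$ at the two trisection points of the current interval. Let $x_2$ be the one with the larger estimate and $x_1$ the other, and discard the third beyond $x_2$. We have $h(x_2)\ge h(x_1)-2\delta$. By convexity, every discarded point $y$ has $h(y)\ge h(x_2)-2\delta$.

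Shrink the original interval towards a minimizer by the factor $\min(1,\delta/B)$. On the resulting interval, $h\le\min h+\delta$. After $O(\log(2+B/\delta))$ rounds, the current interval is shorter than this one, so one of its points has been discarded. In that round, the estimate at $x_2$ was at most $\min h+4\delta$. Return the smallest estimate seen, and its point. ∎

**Proof of Lemma 2.** The function $g(x)=\exp(-e^x)-\exp(-ye^x)$ is a Schwartz function, and
$$\int g(x)e^{\mathrm i\xi x}dx=\int_0^\infty(e^{-s}-e^{-sy})s^{\mathrm i\xi-1}ds=\Gamma(\mathrm i\xi)(1-y^{-\mathrm i\xi}).$$
At $\xi=0$ the value is $\log y$. We have $|\Gamma(\mathrm i\xi)|^2=\pi/(\xi\sinh\pi\xi)$ and $\tau\le1$, so Poisson summation gives
$$\Big|\tau\sum_{r\in\mathbf Z}g(r\tau)-\log y\Big|\le4\sum_{k\ge1}|\Gamma(2\pi\mathrm ik/\tau)|\le5e^{-\pi^2/\tau}\le\epsilon^3 .$$
For the tails, use $|g(r\tau)|\le2s_r/\epsilon$ when $r<-R$, and $|g(r\tau)|\le e^{-\epsilon s_r}\le1/(\epsilon s_r)$ when $r>R$. Since $\tau\sum_{r>R}e^{-r\tau}\le e^{-R\tau}\le\epsilon^4$, the two tails contribute at most $3\epsilon^3$. ∎

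**Proof of Lemma 3.** Put $S=s_r$. The nodes and the evaluation point lie in $[S,9S/8]$. Since $u^Ne^{-u}\le N!$ for $u\ge0$, we have $|Z^{(N)}|\le N!/S^N$ on this interval. With exact data, the interpolation remainder is therefore at most $(S/8)^N/S^N=8^{-N}$.

Nodes whose indices differ by $k$ are at least $Sk/(10N)$ apart. The absolute values of the Lagrange basis polynomials thus sum to at most
$$\sum_{k=0}^{N-1}\frac{(10N/8)^{N-1}}{k!\,(N-1-k)!}=\frac{(5N/2)^{N-1}}{(N-1)!}\le e^{5N/2}.$$
The errors in the data add at most $e^{-5N/2}\le8^{-N}$. ∎

## C Proof of Theorem 2

We hide a vector $x\in\mathbf R^k$ in the matrix so that each product reveals one linear form of $x$. We then show that an accurate robust step nearly determines $x$. Throughout, $c$ and $C$ are small and large positive constants that depend only on the radius and may change from line to line.

### C.1 Two lemmas

**Lemma 4** *Let $x$ be uniform on a cube of side $2\eta$ in $\mathbf R^k$. Suppose that a randomized algorithm observes at most $k/2$ adaptively chosen linear forms of $x$, and then names a set of sup-norm diameter at most $\eta/1000$. This set contains $x$ with probability less than $1/4$.*

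*Proof.* Rescale the cube to $[-1,1]^k$ and fix the random choices. On the cube, the uniform density is at most $3^k$ times the standard Gaussian density. Let $x$ be Gaussian instead, and let the algorithm fail on observations that no point of the cube produces.

Given the observations, $x$ is a standard Gaussian on an affine subspace of dimension $d\ge k/2$. This follows by conditioning on one form at a time. The named set meets that subspace inside a ball of radius $r=10^{-3}\sqrt{2d}$. The ball has volume at most $(2\pi er^2/d)^{d/2}$, and hence probability at most $(2e\cdot10^{-6})^{d/2}$. The success probability for uniform $x$ is thus at most $3^k(2e\cdot10^{-6})^{k/4}<1/4$. ∎

**Lemma 5** *Let $w_1,\dots,w_q\in(0,1]$ satisfy $w_{j+1}\le e^{-\tau}w_j$, where $\tau>0$. If $|\sum_ja_j/(w_l+w_j)|\le\delta$ for every $l$, then $|a_j|\le2qe^{\pi^2/\tau}\delta$ for every $j$.*

*Proof.* The inverse of the Cauchy matrix $(1/(w_j+w_l))$ has entries (Schechter, 1959)
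$$\frac{4w_jw_l}{w_j+w_l}P_jP_l,\qquad P_j=\prod_{r\ne j}\frac{w_j+w_r}{w_j-w_r}.$$
The first factor is at most $2$, and
$$\log|P_j|\le2\sum_{r\ge1}\log\coth\frac{r\tau}2\le\frac2\tau\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2}{2\tau}.\qquad∎$$

### C.2 The instances

Take $n=\lceil\epsilon^{-2}\rceil+1$. One *top* state has $v=1$, and $k$ *middle* states have values in $(0,1)$. The remaining *bottom* states have $v=0$.

Let $x\in[\eta,3\eta]^k$, $X=\sum_jx_j$ and $\theta\in[\theta_-,\theta_+]$. The row $f_{\theta,x}$ gives mass $\theta$ to the top state and $x_j$ to middle state $j$. It spreads $1-\theta-X$ equally over the bottom states. The matrix $F_x$ has rows $f_{\theta_i,x}$, where $\theta_1,\dots,\theta_n$ are equally spaced from $\theta_-$ to $\theta_+$. The parameters chosen below give $1-\theta-X\ge c$ and $\eta,\theta_-\ge\epsilon$, so all entries are at least $\epsilon^3$ for small $\epsilon$.

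A product $F_xy$ depends on $x$ only through $\sum_jx_j(y_j-\bar y)$, where $y_j$ is the entry at middle state $j$ and $\bar y$ is the mean over the bottom states.

Let $\phi(\theta,x)=\inf_uh_{\theta,x}(u)$ be the value of the row $f_{\theta,x}$, with $h$ from (4), (6), (7) or (8). Call $x$ and $x'$ *confusable* if $|\phi(\theta_i,x)-\phi(\theta_i,x')|\le2\epsilon$ for all $i$. Put $d=x'-x$. We will prove that confusable vectors satisfy
$$\|d\|_\infty\le\eta/1000.\tag{9}$$
The vectors for which a given output is correct are pairwise confusable. Lemma 4 then shows that more than $k/2$ products are needed.

Changing $\theta$ by at most $\epsilon^2$ changes $\phi$ by at most $C\epsilon$, for the following reasons.

- In (4), we may restrict $\mu-1$ to $[\epsilon,1/\epsilon]$ at a cost of $2\epsilon$. There $|\partial_\theta h|\le2/\epsilon$.
- In (6), we may impose $\lambda\le1/\epsilon$ at a cost of $\epsilon/8$. There $|\partial_\theta h|\le1/(\epsilon\theta_-)$, and $\theta_-$ will be a constant.
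- In (7) and (8), a minimizer lies in $[-C,1]$. There the sum over $j$ changes by at most $C\epsilon^2$.

Confusable vectors therefore satisfy $|\phi(\theta,x)-\phi(\theta,x')|\le C\epsilon$ for every $\theta\in[\theta_-,\theta_+]$. Consequently,
$$h_{\theta,x'}(u)-h_{\theta,x}(u)\ge-C\epsilon\quad\text{whenever }u\text{ minimizes }h_{\theta,x}.\tag{10}$$
The same holds with $x$ and $x'$ exchanged. In each model we show that, whatever $x$ is, a suitable $\theta$ makes any $u$ in a given range a minimizer.

### C.3 Likelihood model

Put $t_1=(2e^\beta)^{-4}$ and $w_j=(t_1/2)e^{-j/\sqrt k}$, and give middle state $j$ the value $1-w_j$. Take
$$\eta=\frac{\min(\beta,1)\,w_k}{12k},\qquad\theta_-=\eta,\qquad\theta_+=\frac12 .$$
With $t=\mu-1$, we have $h'=1-e^{-\beta}GH$, where
$$H=\frac\theta t+\sum_j\frac{x_j}{t+w_j}+\frac{1-\theta-X}{1+t}.$$
Fix $t\in[w_k,t_1]$. At $\theta_-$, the bound $G\le1+t$ gives $GH\le1+2(\theta_-+X)/t\le1+\beta$, so $h'>0$. At $\theta_+$, we have $G\ge t^{3/4}$ and $H\ge1/(2t)$, so $GH\ge e^\beta$ and $h'\le0$. By continuity and convexity, $\mu=1+t$ is a minimizer for some $\theta$.

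Replacing $x$ by $x'$ multiplies $G$ by $e^{\Delta(t)}$, where
$$\Delta(t)=\sum_jd_j\log\frac{t+w_j}{t+1}.$$
Since $G\ge t$ and $e^\Delta-1\ge\Delta$, inequality (10) gives $\Delta(t)\le C\epsilon/w_k$. Exchanging $x$ and $x'$ gives $|\Delta|\le C\epsilon/w_k$ on $[w_k,t_1]$.

On this interval $|\Delta''|\le w_k^{-2}$. Taylor's formula with step $\sqrt\epsilon\le t_1/2$ yields $|\Delta'(w_l)|\le C\sqrt\epsilon/w_k^2$ for every $l$. Moreover,
$$(1+t)\Delta'(t)=\sum_j\frac{d_j(1-w_j)}{t+w_j}.$$
Lemma 5 with $\tau=1/\sqrt k$ gives $\|d\|_\infty\le\sqrt\epsilon\,e^{C\sqrt k}$. As $\eta\ge e^{-C\sqrt k}$, (9) holds for $k=\lfloor c\log^2(1/\epsilon)\rfloor$.

### C.4 Entropy model

Put $w_j=e^{-j/\sqrt k}$ for $j=0,\dots,k$, and give middle state $j\ge1$ the value $1-w_j$. Take $\theta_-=e^{-2\beta}$, $\theta_+=e^{-\beta/2}$ and $\eta=c/k$. With $s=1/\lambda$, we have $h=1+\lambda\beta+\lambda\log Z(s)$, where
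$$Z(s)=\theta+\sum_{j\ge1}x_je^{-sw_j}+(1-\theta-X)e^{-s}.$$
Thus $h'(\lambda)=\beta+\log Z(s)-sZ'(s)/Z(s)$. At $\theta_+$ this is at least $\beta/2$. At $\theta_-$, the bounds $\theta\le Z\le\theta+X+e^{-s}$ and $-sZ'\le X+se^{-s}$ give
$$h'\le-\beta+e^{2\beta}\big(2X+(1+s)e^{-s}\big).$$
This is negative if $c$ is small and $s\ge s_1$, for a constant $s_1>0$. Every such $s$ therefore gives a minimizer for some $\theta$.

Put $d_0=-\sum_{j\ge1}d_j$. Replacing $x$ by $x'$ adds $\Delta(s)=\sum_{j=0}^kd_je^{-sw_j}$ to $Z$. Since $Z\le1$, a negative $\Delta(s)$ lowers $h$ by at least $|\Delta(s)|/s$. By (10) and symmetry, $|\Delta(s)|\le C\epsilon s$ for all $s\ge s_1$. Hence, for $0<t\le1$,
$$\Big|\sum_{j=0}^k\frac{d_je^{-s_1w_j}}{t+w_j}\Big|=\Big|\int_{s_1}^\infty\Delta(s)e^{-t(s-s_1)}ds\Big|\le\frac{C\epsilon}{t^2}.$$
Lemma 5, on the nodes $w_0,\dots,w_k$, gives $\|d\|_\infty\le\epsilon e^{C\sqrt k}$. Again (9) holds for $k=\lfloor c\log^2(1/\epsilon)\rfloor$.

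### C.5 Interval model

By section 5.1, the extra product $Fv$ turns an $\epsilon$-accurate answer for radius $\kappa$ into an $(\epsilon/\kappa)$-accurate answer for radius $1$. We may thus assume $\kappa=1$.

Put $\xi_j=j/(k+1)$ for $j=0,\dots,k+1$, and give middle state $j$ the value $\xi_j$. Take $\eta=1/(12k)$ and $[\theta_-,\theta_+]=[1/4,1/2]$. The minimizers in (7) are the medians of $v$ under $f$. Any $\mu\in[0,1]$ is a median when $\theta=1/2-\sum_{1\le j\le k:\,\xi_j>\mu}x_j$.

By (10) and symmetry, $\Delta(\mu)=\sum_jd_j(\xi_j-\mu)_+$ satisfies $|\Delta|\le C\epsilon$ on $[0,1]$. Since
$$\Delta(\xi_{j-1})-2\Delta(\xi_j)+\Delta(\xi_{j+1})=\frac{d_j}{k+1},$$
we get $\|d\|_\infty\le C\epsilon k$. Thus (9) holds for $k=\lfloor c\epsilon^{-1/2}\rfloor$.

### C.6 Ellipsoidal model

Keep the values $\xi_j$. Put $\theta^*=1/(1+\kappa^2)$, $\theta_-=\theta^*/2$, $\theta_+=(1+\theta^*)/2$ and $\eta=c/k$. A point $\mu\in[0,1)$ minimizes (8) exactly when
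$$\frac{\big(\sum_jf(j)(v(j)-\mu)_+\big)^2}{\sum_jf(j)(v(j)-\mu)_+^2}=\theta^*.$$
The left side lies between $\theta^2/(\theta+X)$ and $\theta+X$. For small $c$, it is below $\theta^*$ at $\theta_-$ and above $\theta^*$ at $\theta_+$. Every $\mu\in[0,1)$ is therefore a minimizer for some $\theta$.

Replacing $x$ by $x'$ adds $\Delta(\mu)=\sum_jd_j(\xi_j-\mu)_+^2$ to the sum in (8). That sum is at most $1$, so a negative $\Delta(\mu)$ lowers $h$ by at least $|\Delta(\mu)|/2$. By (10) and symmetry, $|\Delta|\le C\epsilon$ on $[0,1)$.

On $[\xi_{j-1},\xi_j]$, the function $\Delta$ is a quadratic with leading coefficient $\sum_{l\ge j}d_l$. Its second difference at the endpoints and the midpoint bounds this coefficient in absolute value by $C\epsilon k^2$. Hence $\|d\|_\infty\le C\epsilon k^2$, and (9) holds for $k=\lfloor c\epsilon^{-1/3}\rfloor$. This completes the proof of Theorem 2. ∎
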